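# Nearly optimal coresets for k-means of lines in fixed dimension

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In the *k-means for lines* problem, $n$ lines in $\mathbb R^d$ are served by $k$ points, and each line pays its squared distance to the closest point. The best published coreset size for this problem is $dk^{O(k)}\log(n)/\varepsilon^2$.

We determine the optimal size, up to a factor $\log^{O(1)}(1/\varepsilon)$, for all fixed $d\ge2$ and $k\ge3$. For small $\varepsilon$ and $n\ge\varepsilon^{-3}$ it is

$$\frac{\log n}{\varepsilon^{\max\{1,\;2-6/(d+2)\}}}+\frac{(\log n)^{(d+5)/(4d+2)}}{\varepsilon^{2-6/(2d+1)}}.$$

This is $\varepsilon^{-1}\log n$ in the plane and $\varepsilon^{-1}\log n+\varepsilon^{-8/7}\log^{4/7}n$ in $\mathbb R^3$. The upper bound holds for all $k$, with a factor $2^{O(k)}$ in fixed dimension. Given a constant-factor solution, for fixed $k$ and $d$ the coreset is computed in time $O(n)+(\log n/\varepsilon)^{O(1)}$. We prove corresponding matching bounds for every fixed power $z\ge1$ of the distances.

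## 2 Introduction

A pixel in a camera image, or a record with one missing entry, locates an unknown point only up to a line. Recovering $k$ points from many such observations is a clustering problem whose input consists of lines. A *coreset* replaces the input by a small weighted subset that has nearly the same cost for every choice of centers.

Marom and Feldman [1, Theorem 3.2] construct such a coreset by independent sampling, and the published version [2] states its size as $dk^{O(k)}\log(n)/\varepsilon^2$. The factor $\varepsilon^{-2}$ is the usual price of independent sampling. We show that it can be avoided in every fixed dimension, including the three-dimensional case that motivates the problem, and we find what replaces it.

### 2.1 Preliminaries

- Fix an integer $d\ge2$ and a real $z\ge1$, and put $m=d-1$. Constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\asymp$, including those in exponents, may depend on $d$ and $z$. The letter $K$ denotes a sufficiently large constant of this kind, not always the same one.
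- For a vector, $\|v\|$ is the Euclidean norm and $|v|$ is the maximum norm. We write $\log$ for $\log_2$.
- A *query* is a nonempty set $C\subseteq\mathbb R^d$ of at most $k$ points. For weights $w$ on a set $L$ of lines, $\mathrm{cost}(w,C)=\sum_{\ell\in L}w(\ell)\,\mathrm{dist}(\ell,C)^z$. For unit weights we write $\mathrm{cost}(L,C)$.
- A *standard line* is $\ell(a,b)=\{(t,a+tb):t\in\mathbb R\}$ with $a,b\in\mathbb R^m$ and $|b|\le1$. We call $a=a_\ell$ its offset and $b=b_\ell$ its direction. Every line is standard after a permutation of the coordinates.
- For a standard line and a center $c=(T,y)\in\mathbb R\times\mathbb R^m$, put $v=y-a-Tb$. Then

$$g_c(a,b):=(1+\|b\|^2)\,\mathrm{dist}(\ell,c)^2=\sum_i v_i^2+\sum_{i<j}(v_ib_j-v_jb_i)^2. \tag{1}$$

So $g_c$ is a sum of squares of polynomials of degree at most 2 in $(a,b)$, and

$$\|v\|/\sqrt{1+\|b\|^2}\le \mathrm{dist}(\ell,c)\le\|v\|. \tag{2}$$

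### 2.2 Problem Statement

**Definition 2.1 ($(k,\varepsilon)$-coreset)** *A function $w:L\to[0,\infty)$ is a $(k,\varepsilon)$-coreset for $L$ if every query $C$ satisfies*

$$|\mathrm{cost}(w,C)-\mathrm{cost}(L,C)|\le\varepsilon\,\mathrm{cost}(L,C).$$

*Its size is the number of lines of nonzero weight.*

By continuity, requiring exactly $k$ centers gives the same notion. We ask for the smallest size that suffices for every set of at most $n$ lines. The answer is expressed by

$$\Gamma(G,\varepsilon)=G\varepsilon^{-p}+G^\gamma\varepsilon^{-q},$$

where

$$p=\max\Big\{1,\frac{2m}{m+3}\Big\},\qquad q=\frac{4m}{2m+3},\qquad \gamma=\max\Big\{0,1-\frac{3q}{4z}\Big\}.$$

The table lists $\Gamma(\log n,\varepsilon)$ up to a constant factor.

| $d$ | $k$-means ($z=2$) | $k$-median ($z=1$) |
|---|---|---|
| 2 | $\varepsilon^{-1}\log n$ | $\varepsilon^{-1}\log n$ |
| 3 | $\varepsilon^{-1}\log n+\varepsilon^{-8/7}\log^{4/7}n$ | $\varepsilon^{-1}\log n+\varepsilon^{-8/7}\log^{1/7}n$ |
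| 4 | $\varepsilon^{-1}\log n+\varepsilon^{-4/3}\log^{1/2}n$ | $\varepsilon^{-1}\log n+\varepsilon^{-4/3}$ |
| 5 | $\varepsilon^{-8/7}\log n+\varepsilon^{-16/11}\log^{5/11}n$ | $\varepsilon^{-8/7}\log n+\varepsilon^{-16/11}$ |

### 2.3 Related Work

The closest work is [1, 2]. There, each line is translated to a center of a rough solution, and its direction is treated as a point served by weighted centers. The sensitivities of the directions are bounded by a theorem of Feldman and Schulman [3]. We keep this reduction, and Section 4.1 adapts the nested dense subsets of [3]. Lotan, Shayda and Feldman [4] extended the model to sets of lines, with size $O(\log^2n)$ for fixed $k,d,\varepsilon$. Har-Peled [5] proved lower bounds for weighted centers on the real line. Lemma 4.12 transfers his type of example to lines.

**Other works.** Exponents of the form $2r/(r+3)$ are known from the approximation of zonoids [6, 7, 8, 9] and from subspace sketches [10]. We take two ideas from this literature. The first is to cancel the error exactly on cells where the function is simple, and to pay only for cells that meet a breakpoint [7]. The second is to remove a constant fraction of the points by partial coloring [8], allowing unequal weights [9]. Discrepancy has also been used for clustering points in small dimension [11].

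Lines pose an additional difficulty. A distant center makes the cost vary arbitrarily fast with the direction, so there is no single scale at which to partition the input. Section 4.2 handles this, and it also produces the exponent $\gamma$.

## 3 Coreset for k-means for lines

We first explain the exponents informally. Divide an $r$-dimensional input into $t$ cells of diameter $t^{-1/r}$. The boundary between two centers meets about a $t^{-1/r}$ fraction of the cells. If only those cells contribute, with random signs, the error is $t^{-1/2-3/(2r)}$. Directions have $r=m$ parameters and lines have $r=2m$. Directions must be resolved at about $\log n$ scales, but the offsets cannot be fully significant at all these scales at once. This is why the two terms of $\Gamma$ carry different powers of $\log n$.

As in [1], the construction starts from a rough solution.

**Definition 3.1 ($(\alpha,\beta)$-approximation)** *A set $B$ of at most $\beta k$ points is an $(\alpha,\beta)$-approximation for $L$ if $\mathrm{cost}(L,B)\le\alpha\,\mathrm{cost}(L,C)$ for every query $C$.*

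We treat $\alpha$ and $\beta$ as constants. An optimal query has $\alpha=\beta=1$. For $k$-means with fixed $k$ and $d$, a constant-factor solution is computed in [2] in $O(n\log n)$ time.

**Theorem 3.2** *Let $L$ be a set of $n\ge2$ lines in $\mathbb R^d$, let $k\ge1$, and let $\varepsilon\in(0,1/2)$. Then $L$ has a $(k,\varepsilon)$-coreset of size*

$$2^{O(k)}\,\Gamma(\log n,\varepsilon)\,\log^{O(1)}(1/\varepsilon).$$

*Given an $(\alpha,\beta)$-approximation, Algorithm 1 returns such a coreset with probability at least $1-1/n$. For fixed $k$, its expected time in the real RAM model is $O(n)+(\log n/\varepsilon)^{O(1)}$.*

**Algorithm 1:** CORESET$(L,k,\varepsilon,B)$

**Input:** $L,k,\varepsilon$ as in Theorem 3.2, and an $(\alpha,\beta)$-approximation $B$.

**Output:** A $(k,\varepsilon)$-coreset for $L$.

1. Split $L$ into *classes* according to the nearest point of $B$ and the coordinate in which the direction vector is largest in absolute value. In each class, move that point of $B$ to the origin and permute the coordinates so that the lines are standard.
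2. Split each class into *groups* by applying Theorem 4.1 to its directions.
3. Set $G=1+\min\{\lceil\log n\rceil,\lceil\varepsilon^{-2/(1-\gamma)}\rceil\}$, $\varepsilon'=2^{-Kk}\varepsilon$ and $s_*=\Gamma(G,\varepsilon')\,(k\log(G/\varepsilon'))^K$.
4. Collect the groups of each class into as few *batches* as possible, each with at most $G-1$ groups.
5. For every batch $L'$:
   - (a) For $\ell$ in a group $Q$, set $\sigma(\ell)=1/|Q|+|a_\ell|^z/\sum_{\ell'\in L'}|a_{\ell'}|^z$, where $0/0=0$. Set $G'=\sum_{\ell\in L'}\sigma(\ell)$, so $G'\le G$.
   - (b) Draw $s_0=\lceil Kk(G/\varepsilon')^2\log(knG/\varepsilon')\rceil$ lines independently with probabilities $\sigma/G'$. Each draw of $\ell$ adds $G'/(s_0\sigma(\ell))$ to $w(\ell)$, which is initially zero.
   - (c) While more than $s_*$ lines of $L'$ have nonzero weight, apply Lemma 4.10.
6. Return $w$.

For fixed $k\ge3$, only the factor $\log^{O(1)}(1/\varepsilon)$ can be improved.

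**Theorem 3.3** *Let $k\ge3$, let $\varepsilon>0$ be smaller than a suitable constant, and let $n\ge\varepsilon^{-3}$. There is a set of at most $n$ distinct lines in $\mathbb R^d$ for which every $(k,\varepsilon)$-coreset has size $\Omega(\Gamma(\log n,\varepsilon))$. For $d=2$ this also holds when $k=2$.*

The lower bound concerns weighted subsets of the input, as in Definition 2.1. We do not claim that the dependence on $k$ is optimal.

## 4 Proof of Correctness

Sections 4.1–4.3 prove Theorem 3.2, and Section 4.4 proves Theorem 3.3.

### 4.1 Grouping the Directions

For a query $C$ and $b\in\mathbb R^m$, let $f_C(b)=\min_{(T,y)\in C}|y-Tb|$. Put $\kappa=(2\cdot3^m)^{-k}$.

**Theorem 4.1** *A multiset $P$ of $n$ points in $\mathbb R^m$ can be partitioned, in $2^{O(k)}n$ time, into at most $1+\kappa^{-1}\ln n$ groups $Q$ such that every query $C$ satisfies*

$$\sum_Q|Q|\max_{b\in Q}f_C(b)^z\le3^z\kappa^{-1}\sum_{b\in P}f_C(b)^z.$$

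**Proof.** *A separated pair.* We first show that any multiset of $\nu$ points contains multisets $P',P''$, each of size at least $\nu/(2\cdot3^m)$, whose distance is at least the diameter of $P'$. Both quantities are measured in the maximum norm.

In each coordinate, take the interval from the $\lceil\nu/(4m)\rceil$-th smallest value to the $\lceil\nu/(4m)\rceil$-th largest. The product of these intervals contains at least half of the points. Cut each interval into three equal pieces, and let $P'$ be the points in the fullest of the $3^m$ boxes.

Let $s$ be the length of the longest interval, so that $P'$ has diameter at most $s/3$. One endpoint of that interval is at distance at least $s/3$ from the chosen third. Let $P''$ be the points at or beyond this endpoint. There are at least $\nu/(4m)\ge\nu/(2\cdot3^m)$ of them. The construction takes linear time using selection.

*One group.* Let $P_0$ consist of the $\nu$ points not yet grouped. For $j=1,\dots,k$, find a pair $(P_j,P''_j)$ as above inside $P_{j-1}$. The next group is $Q=P_k$. All these sets have at least $\kappa\nu$ points.

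Fix $C$, and let $x\in Q$ attain $\tau=\max_Qf_C$. Call a center $(T,y)\in C$ *cheap* at $b$ if $|y-Tb|<\tau/3$. No center is cheap both at some $b\in P_j$ and at some $b''\in P''_j$. Otherwise $|T||x-b|\le|T||b''-b|<2\tau/3$, which gives $|y-Tx|<\tau$, a contradiction.

Suppose that each $P''_j$ has a point at which some center is cheap. For each $j$, that center is cheap somewhere in $P_{j-1}$ and nowhere in $P_j$. These $k$ centers are therefore distinct, and no center is cheap anywhere in $P_k$. So in all cases $f_C\ge\tau/3$ throughout one of $P''_1,\dots,P''_k,P_k$. Writing $f^*(i)$ for the $i$-th largest value of $f_C$ on $P$, we obtain

$$\max_Qf_C\le3f^*(\lceil\kappa\nu\rceil).$$

*All groups.* Remove $Q$ and repeat. Each round removes at least a $\kappa$ fraction of the remaining points, which gives the bounds on the number of groups and on the time. Charge the group removed from $\nu$ points to the integers in $(\nu-|Q|,\nu]$. Since $f^*$ is nonincreasing,

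$$\sum_Q|Q|\max_Qf_C^z\le3^z\sum_{j=1}^nf^*(\lceil\kappa j\rceil)^z\le3^z\kappa^{-1}\sum_{b\in P}f_C(b)^z.\qquad\square$$

### 4.2 One Subspace for All Queries

In this section $X$ is a set of $N$ standard lines, $N$ exceeds a large constant, $\lambda:X\to(0,\infty)$ is arbitrary, and $1\le G\le N$. For a query $C$ and $\theta>0$, put

$$D_c(\ell)=\frac{\mathrm{dist}(\ell,c)}{\theta\lambda(\ell)},\qquad F(\ell)=\min_{c\in C}D_c(\ell)^z.$$

**Definition 4.2 (admissible)** *The pair $(C,\theta)$, and its vector $F\in\mathbb R^X$, are admissible if $|a_\ell|\le\theta\lambda(\ell)$ and $F(\ell)\le G$ for all $\ell\in X$, and $\sum_\ell F(\ell)\le N$.*

**Theorem 4.3** *For every finite set of admissible vectors, there is a subspace of $\mathbb R^X$ of dimension at most $N/200$ whose Euclidean distance from each of them is at most*

$$\Delta=(k\log N)^{O(1)}\,N\left[(G/N)^{1/p}+(G^\gamma/N)^{1/q}\right].$$

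Note that $\Delta\ge1$. Doubling $\theta$ divides $F$ by $2^z$ and makes the inequalities in Definition 4.2 strict. Since there are finitely many pairs, we can then perturb the lines while preserving admissibility and changing each vector by at most 1 in norm. We therefore assume that the coordinates of all the $(a_\ell,b_\ell)$ are algebraically independent over $\mathbb Q$.

The proof has four parts.

#### 4.2.1 Blocks

A range tree divides the lines into sets on which all relevant distances have the same order of magnitude.

**Lemma 4.4** *There is a family $\mathcal A$ of subsets of $X$, with each line in $O(\log^{m+2}N)$ of them, that has the following property. For every admissible $(C,\theta)$, the set $X$ is a disjoint union of $(k\log N)^{O(1)}$ members of $\mathcal A$, called blocks. Each block $A$ has a power of two $M\ge1$, its scale, such that*

$$1+D_c(\ell)\asymp M\qquad(\ell\in A,\ c\in C_A), \tag{3}$$

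*where $C_A$ is the set of centers that are nearest to some line of $A$.*

**Proof.** The *pieces* of an ordered set are the node sets of a balanced binary tree over it. Each element lies in $O(\log N)$ pieces, and each contiguous range is a disjoint union of $O(\log N)$ pieces.

Start from $X$. For $j=1,\dots,m$, sort the current set by $b_j$, pass to a piece, and choose $\bar b_j$ to be the smallest or the largest value of $b_j$ in that piece. Next sort by $|b-\bar b|/\lambda$ and pass to a piece. Finally sort by $1/\lambda$ and pass to a piece. Let $\mathcal A$ consist of all possible outcomes. Each line lies in $O(\log^{m+2}N)$ of them.

Now fix $(C,\theta)$. At step $j$, mark the numbers $y_j/T$ for the centers $(T,y)\in C$ with $T\ne0$. Cut the real line at the marks and at the midpoints of consecutive marks. In each of the resulting $O(k)$ ranges, all values lie on one side of a common nearest mark. Decompose the range into pieces, and in each piece let $\bar b_j$ be the extreme value facing that mark. If there are no marks, choose either extreme.

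Then $|b_j-\bar b_j|$ is at most the distance from $b_j$ to any mark. After $m$ steps, every line of the current piece and every center satisfy $|T||b-\bar b|\le|y-Tb|$. Hence

$$|y-Tb|\asymp|T||b-\bar b|+|y-T\bar b|.$$

By (2) and $|a|\le\theta\lambda$,

$$1+D_c\asymp1+\frac{|T|}\theta\cdot\frac{|b-\bar b|}\lambda+\frac{|y-T\bar b|}\theta\cdot\frac1\lambda. \tag{4}$$

The last two terms are fixed multiples of the last two sorting keys. Cut each of these two orders wherever the corresponding term, for some center, passes one of $1,2,4,\dots,2^{\lceil\log(KN)\rceil}$. Decompose the $O(k\log N)$ ranges into pieces. Altogether we obtain $(k\log N)^{O(1)}$ blocks.

If a term of (4) exceeds the last threshold on a block $A$, then $D_c>N$ there. Since $F\le G\le N$, this implies $c\notin C_A$. For every other center, $1+D_c$ varies by at most a constant factor on $A$. Each center of $C_A$ is nearest somewhere in $A$, so these values are also comparable between any two centers of $C_A$. This proves (3). $\square$

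#### 4.2.2 Nested Partitions

We use the following known facts. Here $r\le2m$, and $Z(P)$ is the real zero set of $P$.

**Theorem 4.5 ([12, 13, 14]; see also [15, Sections 2 and 4])**

1. *For a finite set $V\subset\mathbb R^r$ there are nonzero polynomials $P_1,P_2,\dots$, with $\deg P_i=O(2^{i/r})$, such that every strict sign pattern of $P_1,\dots,P_i$ is attained by at most $2^{-i}|V|$ points of $V$.*
2. *If $P\ne0$ has degree at most $R$, where $R\ge1$, then $\mathbb R^r\setminus Z(P)$ has $O(R^r)$ connected components. The zero set of a nonzero polynomial of bounded degree meets $O(R^{r-1})$ of them.*

A function *crosses* a set if its sign, in $\{-1,0,1\}$, is not constant on that set.

**Lemma 4.6** *Let $V\subset\mathbb R^r$ be a finite set with algebraically independent coordinates, and let $\mu:V\to(0,\infty)$. Write $\|h\|_\mu=\max_V|h|/\mu$. There are partitions $\Pi_R$ of $V$, for $R=1,2,4,\dots$, each refining the previous one, such that:*

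- *(a) $\Pi_R$ has $O(R^r)$ parts.*
- *(b) The parts crossed by any one polynomial of degree at most 8 contain $O(|V|/R)$ points in total.*
- *(c) Each $Y\in\Pi_R$ has a polynomial $e_Y$ of degree at most 4, taken from a fixed list of $O(1)$ polynomials, with $0<e_Y\le\mu$ on $Y$. For every $h$ of degree at most 4, the ratio $h/e_Y$ is $O(\|h\|_\mu)$ on $Y$ and varies there by $O(\|h\|_\mu/R)$.*

*In particular, if $h$ has degree at most 4 and crosses $Y\in\Pi_R$, then*

$$|h|\lesssim\|h\|_\mu\,\mu/R\quad\text{on }Y. \tag{5}$$

**Proof.** Consider the space of restrictions to $V$ of polynomials of degree at most 4. Choose polynomials $e_1,\dots,e_\nu$ that form a basis of this space with maximum absolute determinant subject to $\|e_i\|_\mu\le1$ (an Auerbach basis). By Cramer's rule, the coefficients of any $h$ in this basis have absolute value at most $\|h\|_\mu$.

Let $W_R$ be the product of the following polynomials:

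- the first $r\log R$ polynomials of Theorem 4.5(1);
- all the $e_j$;
- all $e_i-(s/R)e_j$ with $i\ne j$ and integer $|s|\le R$.

Then $W_R$ is nonzero, has degree $O(R)$, and divides $W_{2R}$. Make each point of $V\cap Z(W_R)$ a singleton part, and group the other points by the components of $\mathbb R^r\setminus Z(W_R)$. These partitions are nested.

By algebraic independence, a nonzero polynomial of degree $\delta$ vanishes at fewer than $\binom{\delta+r}r$ points of $V$. So there are $O(R^r)$ singleton parts of the first kind, and (a) follows. Each component contains at most $|V|/R^r$ points, and a polynomial that crosses a part has a zero in its component. This gives (b).

On a component, each ratio $e_i/e_j$ avoids the multiples of $1/R$ in $[-1,1]$. Thus one index $j$ maximizes $|e_j|$ throughout the component, and each $e_i/e_j$ stays in a subinterval of $[-1,1]$ of length $1/R$. Take $e_Y=\pm e_j$, with the sign that makes it positive. Expanding $h$ in the basis proves (c). For a singleton make the same choice. There $\max_j|e_j|>0$, because the space contains the constants. $\square$

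#### 4.2.3 Approximation on One Block

Put $\omega=(\lambda^2(1+\|b\|^2))^{-z/2}$, so that $D_c^z=\theta^{-z}\omega\,g_c^{z/2}$. Let $J=\lceil K\log N\rceil$. For $Y\subseteq X$ and a polynomial $e$ of degree at most 8 that is positive on $Y$, define

$$U(Y,e)=\{\mathbf 1_Y\,\omega\,e^{z/2-J}P:\ P\text{ a polynomial in }(a,b)\text{ of degree at most }8J\}.$$

This space has dimension $O(\log^{2m}N)$. It contains $\mathbf 1_Y\,\omega\,e^{z/2}\pi(g_c/e)$ for every univariate polynomial $\pi$ of degree at most $J$.

On a positive interval whose endpoints have bounded ratio, the Taylor series of $x^{z/2}$ at the right endpoint converges geometrically. This gives the following property.

$(*)$ If $g_c/e$ is positive and varies by at most a constant factor on $Y$, then some element of $U(Y,e)$ approximates $D_c^z$ on $Y$ with pointwise relative error at most $1/N$.

**Lemma 4.7** *For $A\in\mathcal A$ and $1\le t\le N$, there is a space $U_A$ of vectors supported on $A$, of dimension $O(t\log^{2m+1}N)$, with the following property. Whenever $A$ is a block of scale $M$ for an admissible pair,*

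$$\mathrm{dist}(\mathbf 1_AF,U_A)^2\lesssim M^{2z}\Big(1+k^4|A|\log N\,\big(t^{-3/m}+M^{-3/2}t^{-3/(2m)}\big)\Big). \tag{6}$$

**Proof.** Let $M_0$ be a large constant. We build one space for $M\le M_0$ and one for $M>M_0$, and let $U_A$ be their sum.

**Small scale, $M\le M_0$.** Apply Lemma 4.6 to $A\subset\mathbb R^{2m}$ with $\mu=\lambda$. Let $R$ be the largest power of two with $R^{2m}\le t$. Use the sum of the spaces $U(Y,e_Y^2)$ over $Y\in\Pi_R$.

Let $c\in C_A$. By (3), the polynomials whose squares sum to $g_c$ in (1) have $\mu$-norm $O(\theta)$. By Lemma 4.6(c), the function $u_c=\sqrt{g_c}/(\theta e_Y)$ is $O(1)$ on $Y$ and varies there by $O(1/R)$. On $Y$ we have

$$F=\omega e_Y^z\min_{c\in C_A}u_c^z,\qquad\omega e_Y^z\le1.$$

So a multiple of $\omega e_Y^z$ approximates $F$ on $Y$ with pointwise error $O(1/R)$.

Use this approximation on each part $Y$ that is crossed by some $g_c-g_{c'}$ or by some $g_c-4^j\theta^2e_Y^2$, where $c,c'\in C_A$ and $j$ is an integer with $|j|\le\lceil\log N\rceil$. There are $O(k^2\log N)$ such polynomials in all. By Lemma 4.6(b), these parts contribute squared error $O(k^2|A|R^{-3}\log N)$.

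On any other part, one center $c$ is nearest throughout. Either $u_c\le1/N$ on the part, and we approximate by zero, or $u_c$ varies by at most a factor 2, and we use $(*)$. These parts contribute $O(1)$ in total. Since $R^{-3}\lesssim t^{-3/(2m)}$ and $M=O(1)$, we obtain (6).

**Large scale, $M>M_0$.** Here the offsets are small compared with the distances, so we partition by direction first.

Let $g_c^0(b)=g_c(0,b)$. Translating a line to the origin changes its distance to $c$ by at most $\|a\|\lesssim\theta\lambda$. For $M_0$ large, (3) therefore gives, on $A$ and for $c\in C_A$,

$$g_c\asymp g_c^0\asymp M^2\theta^2\lambda^2,\qquad|g_c-g_c^0|\lesssim M\theta^2\lambda^2. \tag{7}$$

We may assume that this case occurs for some admissible pair. Fix one such pair and one $c\in C_A$, and put $e=g_c^0/(M\theta)^2$. This is a polynomial in $b$ alone, with $e\asymp\lambda^2$ on $A$. We use the same $e$ for all pairs.

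*The space.* Apply Lemma 4.6 to the directions of $A$, in $\mathbb R^m$, with $\mu=\lambda^2$. Call the resulting parts *coarse*. Let $R_1$ be the largest power of two with $R_1^m\le t$. For each level $R\le R_1$, let $S_R$ be the largest power of two with $R^mS_R^{2m}\le t$.

For each coarse part $Y\in\Pi_R$, apply Lemma 4.6 again, to $Y\subset\mathbb R^{2m}$ with $\mu=\lambda^2$, and take the partition with parameter $S_R$. Call its parts *fine*. Use the sum of the spaces $U(Y',e)$ over all fine parts $Y'$ at all levels. Each level has $O(t)$ fine parts, so the dimension is as claimed.

*Selecting coarse parts.* Consider any admissible pair for which $A$ is a block of scale $M>M_0$. For $c,c'\in C_A$, put

$$h=g_c-g_{c'},\qquad h^\pm=g_c^0-g_{c'}^0\pm KM\theta^2e.$$

By (7), on $A$ we have $h^-\le h\le h^+$, $h^+-h^-\lesssim M\theta^2\lambda^2$ and $|h^\pm|\lesssim M^2\theta^2\lambda^2$.

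Call a coarse part *quiet* if none of the $O(k^2)$ polynomials $h^\pm$ crosses it. Descend through the coarse partitions, and stop at a part when it is quiet or has level $R_*=\min\{R_1,M\}$. The selected parts partition $A$. A selected part at level $R>1$ has a parent that is not quiet. By Lemma 4.6(b),

$$\text{the selected parts of level }R\text{ contain }O(k^2|A|/R)\text{ lines}. \tag{8}$$

For a selected part $Y$, let $H_Y=M$ if $Y$ is quiet, and $H_Y=M^2/R_*\ge M$ otherwise. We claim that

$$h\text{ crosses }Y\quad\Longrightarrow\quad|h|\lesssim H_Y\theta^2\lambda^2\text{ on }Y. \tag{9}$$

Indeed, if $h$ crosses $Y$, then $h^+\ge0$ somewhere on $Y$. If $h^+$ does not cross $Y$, it is nonnegative throughout $Y$. If it does cross $Y$, then $Y$ is not quiet and has level $R_*$, so (5) gives $|h^+|\lesssim H_Y\theta^2\lambda^2$. In both cases $h\ge-O(H_Y\theta^2\lambda^2)$ on $Y$. The same argument with $h^-$ gives the upper bound.

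*The error.* In each fine part $Y'$ of a selected part $Y\in\Pi_R$, choose a line and its nearest center $c$. Replace $F$ by $D_c^z$ on $Y'$. By (7) and $(*)$, the resulting vector is within squared distance $O(M^{2z})$ of our space. It remains to bound the error of the replacement.

Suppose that $\ell\in Y'$ has a nearest center $c'$ that is strictly closer than $c$. Then $h=g_c-g_{c'}$ crosses both $Y'$ and $Y$. Applying (9), and then (5) to the fine partition of $Y$, gives $|h(\ell)|\lesssim H_Y\theta^2\lambda(\ell)^2/S_R$. Since $D_c^2\asymp D_{c'}^2\asymp M^2$, the mean value theorem yields

$$|D_c(\ell)^z-F(\ell)|\lesssim M^{z-2}H_Y/S_R.$$

By Lemma 4.6(b), only $O(k^2|Y|/S_R)$ lines of $Y$ are affected. So $Y$ contributes squared error $O(k^2|Y|M^{2z-4}H_Y^2S_R^{-3})$.

We have $S_R^{-3}\lesssim R^{3/2}t^{-3/(2m)}$. By (8), the parts with $H_Y=M$ contribute

$$\lesssim k^4|A|M^{2z-2}t^{-3/(2m)}\sum_{R=1,2,4,\dots,M}R^{1/2}\lesssim k^4|A|M^{2z-3/2}t^{-3/(2m)}.$$

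Parts with $H_Y>M$ occur only at level $R_*=R_1$. By (8) and $S_{R_1}\ge1$, they contribute

$$\lesssim k^4|A|M^{2z}R_1^{-3}\lesssim k^4|A|M^{2z}t^{-3/m}.$$

This proves (6). $\square$

#### 4.2.4 Summing over the Blocks

**Proof of Theorem 4.3.** Put $N_1=K\log^{3m+3}N$. For $|A|\ge N_1$, apply Lemma 4.7 with $t=|A|/N_1$. For $|A|<N_1$, take $U_A=\{0\}$. Since $\sum_{A\in\mathcal A}|A|\lesssim N\log^{m+2}N$, the sum of all the spaces $U_A$ has dimension at most $N/200$.

Fix an admissible pair and one of its blocks $A$, and put $H=M^z$. By (3), $H\asymp1+F$ on $A$. Thus $1\le H\lesssim G$ and $|A|\lesssim N/H$. We use the identities

$$\max\{0,1-3/m\}=2-2/p,\qquad1-3/(2m)=2-2/q.$$

By (6), the squared error on $A$ is at most $O(k^4N_1\log N)$ times

$$H^2\Big(\frac NH\Big)^{2-2/p}+H^{2-3/(2z)}\Big(\frac NH\Big)^{2-2/q}=N^2\left[\Big(\frac HN\Big)^{2/p}+\Big(\frac{H^{1-3q/(4z)}}N\Big)^{2/q}\right].$$

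For $m=1$ the exponent $2-2/q$ is negative. In that case $|A|t^{-3/2}\le N_1$, so the last term of (6) is covered by the first term here. The first term also covers the blocks with $|A|<N_1$, whose squared error is $O(N_1H^2)$.

Finally, $H\lesssim G$ and $H^{1-3q/(4z)}\lesssim G^\gamma$. Summing over the $(k\log N)^{O(1)}$ blocks proves the theorem. $\square$

### 4.3 Reducing the Number of Lines

We need two more known results.

**Theorem 4.8 (sign patterns [13, 16])** *A family of $s$ real polynomials of degree at most 2 in $r$ variables realizes at most $(O(s))^r$ sign vectors. These can be listed with $s^{r+1}2^{O(r)}$ arithmetic operations.*

**Theorem 4.9 (Lovett and Meka [17, Theorem 4])** *Let $v_j\in\mathbb R^N$ be finitely many vectors, let $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le N/16$, and let $\delta>0$ be small. There is $x\in[-1,1]^N$ with $|\langle x,v_j\rangle|\le c_j\|v_j\|$ for all $j$, and with $|x_i|\ge1-\delta$ for at least $N/2$ indices. It can be found in expected time polynomial in $N$, $1/\delta$ and the number of vectors.*

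Fix a batch $L'$ of Algorithm 1, and define

$$\Phi(C)=K\Big(\sum_{\text{groups }Q\subseteq L'}|Q|\max_{\ell\in Q}f_C(b_\ell)^z+\sum_{\ell\in L'}|a_\ell|^z\Big).$$

By (2), $\mathrm{dist}(\ell,C)^z\lesssim f_C(b_\ell)^z+|a_\ell|^z$. So for $K$ large,

$$\mathrm{dist}(\ell,C)^z\le\sigma(\ell)\Phi(C),\qquad\mathrm{cost}(L',C)\le\frac{\Phi(C)}4,\qquad\sum_{\ell\in L'}|a_\ell|^z\le\frac{\Phi(C)}4. \tag{10}$$

If $\Phi(C)=0$, every weighting of $L'$ has cost zero, so we ignore such queries. Call nonnegative weights $w$ on $L'$ *valid* if, for all $C$,

$$\sum_\ell w(\ell)\sigma(\ell)\le G,\qquad\sum_\ell w(\ell)|a_\ell|^z\le\Phi(C),\qquad\mathrm{cost}(w,C)\le\Phi(C). \tag{11}$$

**Lemma 4.10** *Let $w$ be valid, with support size $s\ge KG$. There are weights $w'\ge0$ with support size at most $7s/8$ that do not increase the first two sums in (11), and that satisfy $|\mathrm{cost}(w',C)-\mathrm{cost}(w,C)|\le\eta(s)\Phi(C)$ for all $C$, where*

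$$\eta(s)=(k\log s)^{O(1)}\left[(G/s)^{1/p}+(G^\gamma/s)^{1/q}\right].$$

*For fixed $k$, they can be found in expected time $s^{O(1)}$.*

**Proof.** Let $X$ consist of the lines in the support that contribute at most a $4/s$ fraction of each of the first two sums in (11). By Markov's inequality, $N=|X|\ge s/2$. Put $\lambda=w^{-1/z}$ on $X$. For a query $C$, choose $\theta^z=4\Phi(C)/s$. Then

$$\theta^zF(\ell)=w(\ell)\,\mathrm{dist}(\ell,C)^z,$$

and (10) and (11) show that $(C,\theta)$ is admissible.

*A finite list of vectors.* Consider all pairs $(C,\theta)$ with $\theta>0$ and $\theta\ge\max_X|a|/\lambda$. Round their vectors $F$ down to multiples of $1/N$. Let $\mathcal F$ consist of the rounded vectors that have entries at most $G$ and sum at most $N$. Every admissible vector is within $\ell_1$-distance 1 of a member of $\mathcal F$.

The list $\mathcal F$ is determined by the two conditions on $\theta$ and the signs of

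$$\mathrm{dist}(\ell,c_i)^2-(j/N)^{2/z}\lambda(\ell)^2\theta^2\qquad(\ell\in X,\ 1\le i\le k,\ 1\le j\le N^2+1).$$

These are quadratic polynomials in the $kd+1$ variables $(c_1,\dots,c_k,\theta)$. By Theorem 4.8, $\mathcal F$ has size $(kN)^{O(k)}$ and can be listed in $(kN)^{O(k)}$ time.

A pair that represents a member of $\mathcal F$ becomes admissible when $\theta$ is doubled. So Theorem 4.3 gives a subspace $U$ of dimension at most $N/200$ within distance $\Delta'=2^z\Delta+1$ of every member of $\mathcal F$.

*Partial coloring.* Apply Theorem 4.9 with $\delta=1/N$ and the following vectors:

- a basis of $U$, and the vectors $w\sigma$ and $w|a|^z$ restricted to $X$, all with threshold 0;
- the components orthogonal to $U$ of the members of $\mathcal F$, with threshold $4\sqrt{\ln|\mathcal F|}$.

The hypothesis holds because $\dim U+3\le N/16$. After replacing $x$ by $-x$ if necessary, at least $N/4\ge s/8$ coordinates are at most $-1+1/N$. Lower these coordinates to $-1$. Put $w'=w(1+x)$ on $X$, and $w'=w$ elsewhere.

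The support shrinks as claimed, and the first two sums in (11) do not increase. For every admissible $F$,

$$|\langle x,F\rangle|\le4\sqrt{\ln|\mathcal F|}\,\Delta'+2,$$

where the term 2 accounts for rounding $F$ and lowering $x$. Multiplying by $\theta^z=4\Phi(C)/s$ proves the error bound.

*Finding a subspace.* The algorithm need not construct the partitions of Section 4.2. It looks for a symmetric matrix $P$ with

$$0\preceq P\preceq I,\qquad\operatorname{tr}P\le N/100,\qquad f^{\mathsf T}(I-P)f\le2\Delta'^2\quad(f\in\mathcal F).$$

Let $P_U$ be the orthogonal projection onto $U$. Since $\|f\|\le N$ and $\Delta'\ge1$, the feasible set contains a ball of radius $N^{-O(1)}$ around $(1-2N^{-3})P_U+N^{-3}I$. The ellipsoid method therefore finds a feasible $P$ in time polynomial in $N$ and $|\mathcal F|$.

The eigenvectors of $P$ with eigenvalue at least $1/2$ span a space of dimension at most $N/50$, within distance $2\Delta'$ of every $f\in\mathcal F$. This space can replace $U$ in the partial coloring step. $\square$

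**Proof of Theorem 3.2.** *Sampling.* Step 5(b) gives $\sum w\sigma=G'\le G$. By (10), the vectors $\big(\mathrm{dist}(\ell,C)^z/(\sigma(\ell)\Phi(C))\big)_\ell$ have entries in $[0,1]$. Round them to multiples of $\varepsilon'/(8G)$. Treating $\Phi(C)^{1/z}$ as a free variable, Theorem 4.8 shows that there are $(knG/\varepsilon')^{O(k)}$ rounded vectors. If some offset is nonzero, add the vector $\big(|a_\ell|^z/(\sigma(\ell)\sum_{L'}|a|^z)\big)_\ell$, whose entries also lie in $[0,1]$.

By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$ the sample mean of each of these vectors is within $\varepsilon'/(8G)$ of its expectation. In that event, the cost of every query $C$ changes by at most $\varepsilon'\Phi(C)/2$, and $\sum w|a|^z\le2\sum_{L'}|a|^z$. So $w$ is valid. There are at most $n$ batches, so this holds for all of them with probability at least $1-1/n$.

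*Reduction.* Since $p,q<2$, we have $\eta(s)\lesssim\eta(s_*)(s_*/s)^{1/4}$ for $s\ge s_*$. The support sizes in step 5(c) decrease geometrically, so the errors sum to $O(\eta(s_*))\Phi(C)$. For a large enough exponent $K$ in $s_*$, this is at most $\varepsilon'\Phi(C)/2$. By induction, the cost always stays below $(1/4+\varepsilon')\Phi(C)$, and the weights remain valid. The final error on the batch is at most $\varepsilon'\Phi(C)$.

*Total error.* In each class, (2) gives $|a_\ell|\asymp\mathrm{dist}(\ell,B)$ and $f_C(b_\ell)\lesssim\mathrm{dist}(\ell,C)+|a_\ell|$. By Theorem 4.1,

$$\sum_{\text{batches}}\Phi(C)\le2^{O(k)}\big(\mathrm{cost}(L,C)+\mathrm{cost}(L,B)\big)\le2^{O(k)}\mathrm{cost}(L,C).$$

The choice of $\varepsilon'$ makes the output a $(k,\varepsilon)$-coreset.

*Size.* There are at most $\beta kd$ classes, and hence at most $2^{O(k)}(\log n)/G$ batches. Since $\log G\lesssim\log(1/\varepsilon)$, each batch keeps at most $2^{O(k)}\Gamma(G,\varepsilon)\log^{O(1)}(1/\varepsilon)$ lines. It remains to check that

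$$\frac{\log n}G\,\Gamma(G,\varepsilon)\lesssim\Gamma(\log n,\varepsilon).$$

This is clear when $G=1+\lceil\log n\rceil$. Otherwise $G^{\gamma-1}\varepsilon^{-q}\le\varepsilon^{2-q}\le1$, and the left side is at most $2\varepsilon^{-p}\log n$.

*Time.* For fixed $k$, forming the batches and their sampling distributions takes $O(n)$ time. There are $O(\log n)$ batches, and the remaining work on each is polynomial in $s_0$. $\square$

### 4.4 Lower Bound

Let $\mathbf e$ be the first unit vector of $\mathbb R^m$. Our instances $L^\zeta$ have a fixed finite index set and depend on a parameter $\zeta\to0$. Their directions tend to zero. So by (2), limits of distances can be computed from $\|y-a-Tb\|$.

**Claim 4.11** *Suppose that the distance of each line of $L^\zeta$ to $(0,\mathbf e)$ has a positive finite limit, and that $L^\zeta$ has a $(k,\varepsilon)$-coreset of size at most $s$ for all small $\zeta$. Then there is one weight vector $w$, with support size at most $s$, that satisfies the coreset inequality for the limiting distances of every family of queries $C^\zeta$ for which these limits exist and are finite.*

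**Proof.** The query $\{(0,\mathbf e)\}$ bounds the weights of the coresets. Take the limit of a convergent subsequence. $\square$

#### 4.4.1 Two Centers

**Lemma 4.12** *For $k\ge2$, small $\varepsilon$ and $n\ge\varepsilon^{-3}$, some set of $n$ lines requires coresets of size $\Omega(\varepsilon^{-1}\log n)$.*

**Proof.** Take the lines $\ell(0,\zeta^i\mathbf e)$ for $1\le i\le n$. For the query $\{(\zeta^{-j-1/2},0),(0,\mathbf e)\}$, the distance of line $i$ tends to 1 if $i\le j$, and to 0 otherwise. So the weights of Claim 4.11 satisfy $|\sum_{i\le j}w_i-j|\le\varepsilon j$ for all $j\le n$.

The support must therefore meet $(j,j']$ whenever $j'=\lceil(1+3\varepsilon)j\rceil\le n$. For $j\ge1/\varepsilon$ we have $j'\le(1+4\varepsilon)j$. Hence there are $\Omega(\varepsilon^{-1}\log(\varepsilon n))$ disjoint intervals of this form. $\square$

For $d=2$ we have $\Gamma(\log n,\varepsilon)\asymp\varepsilon^{-1}\log n$, so this proves the planar case.

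#### 4.4.2 Detecting a Reweighted Grid

For $x=(a,b)\in\mathbb R^{2m}$, define

$$\psi(x)=\big(\|y'-a\|^z-\|y-a-Tb\|^z\big)_+.$$

We call $\psi$ a *test function* if $T$, $y'$ and $y$ are within distance $1/10$ of $1$, $\mathbf e$ and $-\mathbf e$, respectively. It will be the saving obtained by adding one center to a query.

**Lemma 4.13** *There is a constant $u>0$, with $\|x\|\le1/10$ on $[0,u]^{2m}$, such that the following holds. For every $0<h\le1$, every $X\subseteq h\mathbb Z^{2m}\cap[0,u]^{2m}$ and every $v\in\mathbb R^X$, some test function satisfies*

$$\Big|\sum_{x\in X}v_x\psi(x)\Big|\gtrsim h^{3/2}\|v\|.$$

**Proof.** We use the standard almost-orthogonality argument for oscillatory integrals. The first step is to check that the boundaries of the test functions form a nondegenerate family.

*Parameters.* Put $y'=\mu+\delta/2$ and $y=\mu-\delta/2$, where $\delta=(2,\delta_2,\dots,\delta_m)$ and $\mu=(s,\mu_2,\dots,\mu_m)$. Let

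$$\xi=(T,\delta_2,\dots,\delta_m,\mu_2,\dots,\mu_m)\in\mathbb R^{2m-1},\qquad\xi_0=(1,0,\dots,0).$$

Then $\|y'-a\|^2-\|y-a-Tb\|^2=2(2+Tb_1)(s-\varphi_x(\xi))$, where

$$\varphi_x(\xi)=a_1+\frac{Tb_1}2+\sum_{j=2}^m\frac{(\delta_j+Tb_j)(a_j+Tb_j/2-\mu_j)}{2+Tb_1}.$$

The divided difference of $r\mapsto r^{z/2}$ is smooth and positive for positive arguments. So near $(x,s,\xi)=(0,0,\xi_0)$,

$$\psi(x)=A_x(s,\xi)\,(s-\varphi_x(\xi))_+,$$

where $A$ is positive and smooth in all its variables.

At $\xi_0$, the linear parts in $x$ of $\varphi$, $\partial_T\varphi$, $\partial_{\delta_j}\varphi$ and $\partial_{\mu_j}\varphi$ are, respectively,

$$a_1+b_1/2,\qquad b_1/2,\qquad(a_j+b_j/2)/2,\qquad-b_j/2.$$

These $2m$ linear forms are independent. Choose a small constant $s_1>0$. Then choose $u$ and an open ball $V$ around $\xi_0$ so small that, for $x,x'\in[0,u]^{2m}$ and $\xi\in V$, we have $|\varphi_x(\xi)|\le s_1$ and

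$$|\varphi_x-\varphi_{x'}|+\|\nabla_\xi(\varphi_x-\varphi_{x'})\|\gtrsim\|x-x'\|. \tag{12}$$

We may also assume that all $|s|\le2s_1$ and $\xi\in V$ give test functions, and that $A$ and $\varphi$ are smooth on a neighborhood of the closure of this parameter range.

*Fourier transform.* Let $E(s,\xi)=\sum_xv_x\psi(x)$. Let $\chi$ be a smooth function that equals 1 on $[-s_1,s_1]$ and is supported in $(-2s_1,2s_1)$. Then

$$\int\chi(s)E(s,\xi)e^{-i\tau s}\,ds=\sum_xv_xe^{-i\tau\varphi_x(\xi)}I_x(\tau,\xi),$$

where

$$I_x(\tau,\xi)=\int_0^\infty r\,\chi(\varphi_x+r)\,A_x(\varphi_x+r,\xi)\,e^{-i\tau r}\,dr.$$

Integration by parts gives $I_x=-\tau^{-2}A_x(\varphi_x,\xi)+O(\tau^{-3})$. It also shows that $\partial_\tau^jI_x$ and each of its $\xi$-derivatives are $O(\tau^{-2-j})$, because the corresponding integrands vanish to order $j+1$ at $r=0$.

Put $\Lambda=K/h$, where $K$ is chosen below, and set $B_x(\nu,\xi)=\Lambda^2I_x(\Lambda\nu,\xi)$ for $\nu\in[1,2]$. For large $K$ we have $|B_x|\gtrsim1$. Each derivative of $B_x$ is bounded uniformly in $x$, $h$ and $K$.

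Fix a nonzero smooth function $0\le\vartheta\le1$ with compact support in $(1,2)\times V$. By Plancherel's identity in $s$, restricted to $\tau\in[\Lambda,2\Lambda]$,

$$\sup_{|s|\le2s_1,\ \xi\in V}|E|^2\gtrsim\Lambda^{-3}\sum_{x,x'}v_xv_{x'}Q_{xx'}, \tag{13}$$

where

$$Q_{xx'}=\iint\vartheta\,B_x\overline{B_{x'}}\,e^{-i\Lambda\nu(\varphi_x-\varphi_{x'})}\,d\nu\,d\xi.$$

*Diagonal dominance.* We have $Q_{xx}\gtrsim1$. For $x\ne x'$, the phase $\nu(\varphi_x-\varphi_{x'})/\|x-x'\|$ has bounded derivatives in $(\nu,\xi)$, and by (12) its gradient is bounded away from zero.

For such a phase, and an amplitude with fixed compact support and bounded derivatives, the oscillatory integral at frequency $\Lambda'$ is $O(\Lambda'^{-j})$ for each fixed $j$ [18, Theorem 7.7.1]. Hence $|Q_{xx'}|\lesssim(\Lambda\|x-x'\|)^{-2m-1}$, and

$$\sum_{x'\ne x}|Q_{xx'}|\lesssim K^{-2m-1}\sum_{j\in\mathbb Z^{2m}\setminus\{0\}}\|j\|^{-2m-1}\lesssim K^{-2m-1}.$$

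For a large constant $K$, the Hermitian matrix $Q$ thus has least eigenvalue $\Omega(1)$. Substituting in (13) proves the lemma. $\square$

#### 4.4.3 Three Centers

**Proof of Theorem 3.3.** Let $G\ge1$ be an integer, and put $\rho=G^{-1/z}$. Define $h$ by

$$h^{m+3}(1+\rho/h)^{-m}=K\varepsilon^2. \tag{14}$$

The left side increases from 0 and is at least $2^{-m}$ at $h=1$. So $h\le1$ for small $\varepsilon$. Let

$$X=h\mathbb Z^{2m}\cap\big([0,\rho u]^m\times[0,u]^m\big).$$

Its size $t$ satisfies

$$t\asymp h^{-m}(1+\rho/h)^m=\frac{h^3}{K\varepsilon^2}, \tag{15}$$

with implied constants independent of $K$.

*The instance.* Put $r_i=2^{-i/z}$. For $1\le i\le G$, *layer $i$* consists of $2^i$ copies of the line

$$\ell\big(r_ia,\ \zeta^ir_i(10\mathbf e+b)\big)$$

for each $(a,b)\in X$. Shift the offsets of these copies by $\zeta\mathbf e,2\zeta\mathbf e,\dots,2^i\zeta\mathbf e$. For small $\zeta$ all lines are then distinct, and no limit changes. The limiting distances to $(0,\mathbf e)$ lie in $[0.9,1.1]$, as Claim 4.11 requires.

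*The queries.* Fix a layer $j$ and a test function $\psi$ with parameters $T,y',y$. Put

$$c_0=(\zeta^{-j},0),\qquad c_1=(0,r_jy'),\qquad c_2=\big(T\zeta^{-j},\ r_j(y+10T\mathbf e)\big).$$

A line of layer $i$ has the following limiting distances.

| | to $c_0$ | to $c_1$ | to $c_2$ |
|---|---|---|---|
| $i<j$ | $\infty$ | at most $2r_j+\rho r_i$ | $\infty$ |
| $i=j$ | at least $9r_j$ | $r_j\lVert y'-a\rVert$ | $r_j\lVert y-a-Tb\rVert$ |
| $i>j$ | at most $\rho r_i$ | at most $2r_j$ | at least $7r_j$ |

So both $\{c_0,c_1\}$ and $\{c_0,c_1,c_2\}$ have limiting cost

$$\lesssim t\Big(\sum_{i\le j}2^{i-j}+G\rho^z\Big)\lesssim t.$$

Adding $c_2$ affects only layer $j$, where it saves $2^{-j}\psi(x)$ on each copy of $x$.

*The contradiction.* Suppose that for all small $\zeta$ there is a coreset with fewer than $Gt/2$ lines, and take $w$ from Claim 4.11. Some layer $j$ has fewer than $t/2$ lines of nonzero weight. Let $w_{j,x}$ be the total weight of the copies of $x$ in that layer, and put $v_x=2^{-j}w_{j,x}-1$. At least $t/2$ entries of $v$ equal $-1$.

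Subtracting the coreset inequalities for the two queries gives $|\sum_xv_x\psi(x)|\lesssim\varepsilon t$ for every test function. Lemma 4.13 then gives $h^3\lesssim\varepsilon^2t$. This contradicts (15) when $K$ is a large constant. Hence, for some small $\zeta$, every coreset has at least $Gt/2$ lines.

*The size.* By (14), $h^{m+3}\ge\varepsilon^2$ and $h^{2m+3}\ge\varepsilon^2\rho^m$. Substituting in (15),

$$Gt\gtrsim G\,\varepsilon^{-2m/(m+3)}+G^{1-3q/(4z)}\varepsilon^{-q}.$$

Use this with $G=1$ and with $G=\lfloor\frac14\log n\rfloor$. In both cases the instance has at most $2^{G+1}t\lesssim n^{1/4}\varepsilon^{-2}\le n^{11/12}$ lines, which is at most $n$ for small $\varepsilon$. The largest of these two lower bounds and that of Lemma 4.12 is $\Omega(\Gamma(\log n,\varepsilon))$. $\square$
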